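\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{Non-Monotone Adaptive Submodular Maximization subject to a Knapsack
Constraint: A $0.225$-Approximation and a $0.269$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of a non-negative, non-monotone adaptive submodular
function under a knapsack constraint. The states of the items may be arbitrarily
correlated, and a state is seen only after its item has been paid for. The best
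published approximation ratios are $1/10$ in general and $1/9$ under pointwise
submodularity. We give a policy with ratio $0.225$ that does not need pointwise
submodularity and makes $O(n^2)$ oracle queries. We also prove that beating
$1/(1+\eu)\approx0.269$ takes exponentially many queries. The knapsack problem is
therefore strictly harder than the cardinality problem, which admits the ratio
$1/\eu$. This separation is caused by individually valuable items: when every item is
worth a vanishing fraction of the optimum, we obtain the ratio $1/\eu-o(1)$, which is
the best possible.
\end{abstract}

\section{Introduction}

Golovin and Krause \cite{GK} introduced adaptive submodularity and showed that, for
monotone functions, the greedy policy keeps its classical guarantee of $1-1/\eu$. For
non-monotone functions under a cardinality constraint, Gotovos et al.\ \cite{GKK}
adapted the random greedy algorithm of \cite{BFNS} and obtained the ratio $1/\eu$ under
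pointwise submodularity. Tang \cite{T1} removed that assumption. For a knapsack
constraint, Amanatidis et al.\ \cite{AFLLR} obtained $1/9$ under pointwise
submodularity, and Tang \cite{T2} obtained $1/10$ without it. A later extension to
partially monotone functions \cite{TY} still gives $1/10$ in the general case. Much
better ratios are known without adaptivity (see, e.g., \cite{AD}), but they rest on
enumeration and on rounding a fractional solution, and they do not compete with an
adaptive optimum. This leads to the question studied here: how much of the distance
between $1/10$ and $1/\eu$ is really due to the knapsack constraint?

We show that the best ratio lies between $0.225$ and $1/(1+\eu)<0.269$. Our main result,
Theorem~\ref{thm:main}, raises the ratio in Theorem~1 of \cite{T2} from $1/10$ to
$0.225$ under the same assumptions. As in \cite{W,AFLLR,T2}, one candidate solution is
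the best single item. The other candidate repeatedly computes a density-greedy plan for
the remaining budget and samples from it, in the spirit of the residual random greedy
algorithm of \cite{BFNS}. Sampling from the plan alone is too slow when many items just
miss it, while sampling those items may displace better ones. Our policy samples the plan
slightly faster than random greedy would, and uses the surplus earned by each unit of the
plan to pay for sampling outside items of matching size. In the analysis, all rounding
errors together cost one item per round.

Theorem~\ref{thm:small} gives the ratio $1/\eu-o(1)$ when no item is worth a constant
fraction of the optimum, a regime singled out in \cite{AFLLR}. Theorem~\ref{thm:hard}
gives the hardness results. It hides information in correlated states by secret sharing,
a device used in \cite{GK} for functions that are \emph{not} adaptive submodular. We do
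not determine the exact ratio for general instances, and we do not improve the
$k$-system results of \cite{T2,Han}. Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Source & Ratio & Constraint & Pointwise submodularity?\\
\hline
\cite{GKK} & $1/\eu$ & cardinality & assumed\\
\cite{T1} & $1/\eu$ & cardinality & not assumed\\
\cite{AFLLR} & $1/9$ & knapsack & assumed\\
\cite{T2} & $1/10$ & knapsack & not assumed\\
Theorem \ref{thm:main} & $0.225$ & knapsack & not assumed\\
Theorem \ref{thm:small} & $1/\eu-o(1)$ & knapsack, small values & not assumed\\
Theorem \ref{thm:hard} & at most $1/(1+\eu)$ & knapsack & not assumed\\
\hline
\end{tabular}
\caption{Bounds for non-monotone adaptive submodular maximization.}
\label{tab}
\end{table}

\section{Preliminaries}

We follow the notation of \cite{T2}. We write $x^+=\max\{x,0\}$, and $\eu$ is Euler's
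number.

\subsection{Items and States}
There is a set $E$ of $n$ items and a finite set $O$ of states. A random realization
$\Phi:E\to O$ is drawn from a prior $p$. A partial realization $\psi$ assigns states to a
set $\dom(\psi)\subseteq E$. We write $\psi\prec\Phi$ if $\Phi$ extends $\psi$, and
$\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive
probability are considered. The utility function is
$f:2^E\times O^E\to\mathbb{R}_{\ge0}$.

\subsection{Policies and Problem Formulation}
A policy $\pi$ selects items one at a time, possibly at random, and observes the state of
each selected item. Let $E(\pi,\Phi)$ be the set it selects, and let
$f_{avg}(\pi)=\E[f(E(\pi,\Phi),\Phi)]$. There is a budget $b$, and each item has a cost
$c_e\in(0,b]$. We write $c(S)=\sum_{e\in S}c_e$. A policy is feasible if the set it
selects always costs at most $b$. Fix an optimal feasible policy $\pi^{opt}$, which may
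be taken to be deterministic, and put
\[
S^*=E(\pi^{opt},\Phi),\qquad \OPT=f_{avg}(\pi^{opt}).
\]

\subsection{Adaptive Submodularity}
For $e\notin S=\dom(\psi)$, let
$\Delta(e\mid\psi)=\E[f(S\cup\{e\},\Phi)-f(S,\Phi)\mid\psi\prec\Phi]$. Our policies
access $f$ and $p$ only through an oracle for $\Delta$.

\begin{definition}[\cite{GK}]
The function $f$ is \emph{adaptive submodular} if
$\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and
$e\notin\dom(\psi')$.
\end{definition}

Pointwise submodularity, which we never use, asks that every $f(\cdot,\phi)$ be
submodular. We assume that $f$ is adaptive submodular. Then
$M=\max_e\Delta(e\mid\emptyset)^+$ is an upper bound on every $\Delta(e\mid\psi)$. For
$S=\dom(\psi)$, define
\begin{align*}
F(\psi)&=\E[f(S,\Phi)\mid\psi\prec\Phi],\qquad
G(\psi)=\E[f(S\cup S^*,\Phi)\mid\psi\prec\Phi],\\
\Gamma(e\mid\psi)&=\E[f(S\cup S^*\cup\{e\},\Phi)-f(S\cup S^*,\Phi)\mid\psi\prec\Phi].
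\end{align*}
Thus $G(\emptyset)=\OPT$. Selecting $e$ changes $F$ and $G$ in expectation by
$\Delta(e\mid\psi)$ and $\Gamma(e\mid\psi)$. Part (a) of the next lemma is the standard
argument of \cite{GK}, and part (b) is the argument behind Lemma~1 of \cite{T1}.

\begin{lemma}\label{lem:basic}
Let $S=\dom(\psi)$.
\begin{enumerate}
\item[(a)] $G(\psi)\le F(\psi)+\E\big[\sum_{e\in S^*\setminus S}\Delta(e\mid\psi)^+
\mid\psi\prec\Phi\big]$.
\item[(b)] If $0\le z_e\le z$ for all $e\notin S$, then
$\sum_{e\notin S}z_e\Gamma(e\mid\psi)\ge-z\,G(\psi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\psi\prec\Phi$ and run $\pi^{opt}$, adding its items to $S$. If it selects
$e\notin S$ after observing $\psi'$, the expected gain is
$\Delta(e\mid\psi\cup\psi')\le\Delta(e\mid\psi)^+$. This proves (a).

For (b), condition also on the final observation $\psi^*$ of $\pi^{opt}$. This amounts to
conditioning on $\chi\prec\Phi$, where $\chi=\psi\cup\psi^*$. Let $T$ be the set of items
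$e\notin\dom(\chi)$ with $\Delta(e\mid\chi)<0$. Adding the items of $T$ one by one gives
\[
0\le\E[f(\dom(\chi)\cup T,\Phi)\mid\chi\prec\Phi]\le F(\chi)+\sum_{e\in T}\Delta(e\mid\chi).
\]
Hence $\sum_{e\notin\dom(\chi)}z_e\Delta(e\mid\chi)\ge-zF(\chi)$. Averaging over $\psi^*$
proves (b).
\end{proof}

\section{Knapsack Constraint}

\subsection{Algorithm Design}
The \emph{Residual Sampling Policy} $\pi^{rs}$ (Algorithm~\ref{alg}) runs a candidate
$\pi^1$ with probability $9/29$ and a candidate $\pi^2$ with probability $20/29$.

\medskip\noindent\textbf{Design of $\pi^1$.}
If $M>0$, select an item with $\Delta(e\mid\emptyset)=M$. Otherwise select nothing. In
both cases $f_{avg}(\pi^1)\ge M$.

\medskip\noindent\textbf{Design of $\pi^2$.}
There are $n$ rounds. Put
\[
\delta=\frac{0.45}{n},\qquad a_t=0.55+t\delta,\qquad \tau_t=\frac{1-a_t}{a_t},\qquad
h(\tau)=\frac{1}{1-\big((\tau-\sqrt{1-\tau})^+\big)^2}.
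\]
In round $t$, each item receives a \emph{rate} $x_e\in[0,h(\tau_t)]$. At most one item is
then selected, namely $e$ with probability $x_e\delta/a_t$. The analysis weights a gain in
round $t$ by $a_t$, and charges $1-a_t$ for each unit of optimal value that is pushed out
of the budget. Thus $\tau_t$ is the price of displacing value.

\medskip\noindent\textbf{Design of the rates.}
Let $\psi$ be the current observation and $r$ the remaining budget. Write $\tau=\tau_t$,
$h=h(\tau)$, $v_e=\Delta(e\mid\psi)$, and $v(S)=\sum_{e\in S}v_e$. A \emph{candidate item}
is an unselected item with $v_e>0$. Sort the candidate items by non-increasing density
$\rho_e=v_e/c_e$. The \emph{plan} $P$ is the longest prefix of cost at most $r$, and the
other candidate items are \emph{outside}. Let $\gamma=r-c(P)$. Let $\lambda$ be the
density of the first outside item, or $0$ if there is none. That item costs more than
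$\gamma$, so
\begin{equation}\label{eq:gap}
\lambda\gamma\le M.
\end{equation}
Lay out $P$ on the interval $(\gamma,r]$ from least dense to most dense, giving item $e$ a
left-open interval of length $c_e$. Let $\nu(\xi)$ be the density of the item at position
$\xi$, and let $\nu(\xi)=\lambda$ for $\xi\le\gamma$. The function $\nu$ is
non-decreasing. All rates start at $0$ and are then set as follows.
\begin{enumerate}
\item Every $e\in P$ gets $x_e=h$.
\item An outside item is \emph{free} if $c_e\le r$ and $\rho_e\ge\tau\nu(c_e)$. Every free
item gets $x_e=1$.
\item Let $\xi$ move continuously from $\gamma$ to $r$. Let $e(\xi)$ be the first outside
item in the sorted order that has $c_e\le\xi$ and currently has $x_e<1$. If it exists,
increase its rate so that
\[
c_{e(\xi)}\frac{dx_{e(\xi)}}{d\xi}=m(\xi):=\frac{(h-1)\,\nu(\xi)}{\tau\nu(\xi)-\rho_{e(\xi)}}.
\]
Otherwise put $m(\xi)=0$.
\end{enumerate}
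The denominator is positive because $e(\xi)$ is not free and $c_{e(\xi)}\le\xi$. The pair
$(e(\xi),m(\xi))$ changes only when $\xi$ passes an endpoint of a plan item, when $\xi$
passes the cost of an item, or when a rate reaches $1$. So Step~3 consists of $O(n)$
events. Only items of cost at most $r$ get a positive rate, so $\pi^2$ is feasible.
Lemma~\ref{lem:h} below gives $h\le1.182$, so the selection probabilities in a round sum
to at most $1.182\cdot0.45/0.55<1$.

\begin{algorithm}[t]
\caption{Residual Sampling Policy $\pi^{rs}$}\label{alg}
\begin{algorithmic}[1]
\STATE with probability $9/29$, run $\pi^1$ and stop
\STATE $\psi\leftarrow\emptyset$, $r\leftarrow b$
\FOR{$t=1,\dots,n$}
\STATE compute the rates $x_e$ from $\psi$, $r$ and $\tau_t$ by Steps 1--3
\STATE draw item $e$ with probability $x_e\delta/a_t$, and no item with the remaining
probability
\IF{an item $e$ was drawn}
\STATE select $e$; $\psi\leftarrow\psi\cup\{(e,\Phi(e))\}$; $r\leftarrow r-c_e$
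\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
We prove three lemmas. The first collects the properties of $h$.

\begin{lemma}\label{lem:h}
Let $0\le\tau\le9/11$ and $h=h(\tau)$. Then $h\tau\le1$, and
\begin{equation}\label{eq:h}
h(1-\tau s)+\frac{(h-1)(1-\tau)s}{\tau-s}\ge s\qquad\text{for }0\le s<\tau.
\end{equation}
Moreover, $\varepsilon(a)=h\big(\frac{1-a}{a}\big)-1$ is non-increasing on $[0.55,1]$, is
at most $0.182$ there, and satisfies $\int_{0.55}^1\varepsilon(a)\,da\le0.0038$.
\end{lemma}
\begin{proof}
Let $\sigma=\sqrt{1-\tau}$. If $\tau\le\sigma$, then $h=1$ and $\tau(1+\tau)\le1$, which
gives the first two claims. Otherwise $1-(\tau-\sigma)^2=\tau(\sigma^2+2\sigma)$. Hence
$h\tau=1/(\sigma^2+2\sigma)$, which is at most $1$ because $\sigma>0.42$. The difference
of the two sides of \eqref{eq:h}, multiplied by $\tau-s$, is
\[
h\tau\big(1-(1+\tau)s+s^2\big)-s(1-s)=h\tau\big(1-(1+\sigma)s\big)^2\ge0.
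\]

The maps $\tau\mapsto(\tau-\sqrt{1-\tau})^+$ and $z\mapsto1/(1-z^2)$ are convex and
non-decreasing on $[0,1)$. The map $a\mapsto(1-a)/a$ is convex and decreasing. So
$\varepsilon$ is convex and non-increasing. Direct evaluation gives
\[
\varepsilon(0.55)\le0.182,\quad\varepsilon(0.57)\le0.072,\quad
\varepsilon(0.59)\le0.021,\quad\varepsilon(0.62)=0.
\]
By convexity, the integral is at most the trapezoid sum
$0.00254+0.00093+0.000315<0.0038$.
\end{proof}

The second lemma concerns a single round and involves no randomness. For a set $R$ of
candidate items, define the fractional knapsack value
\[
K_R(s)=\max\Big\{\sum_{e\in R}y_ev_e:\ y\in[0,1]^R,\ \sum_{e\in R}y_ec_e\le s\Big\}.
\]
Let $y$ be the optimal solution for $s=r$ that fills the budget in the sorted order. It
has at most one fractional item, and that item has the least density in its support. Put
\[
R_1=\{e\in R:y_e=1\},\qquad L(s)=K_R(r)-K_R(r-s)\quad(0\le s\le r).
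\]
Thus $L(s)$ is the value of $R$ that is displaced when an amount $s$ of the budget is
spent elsewhere.

\begin{lemma}\label{lem:round}
For every set $R$ of candidate items,
\begin{equation}\label{eq:round}
\sum_ex_ev_e-\tau\sum_{e\notin R_1}x_eL(c_e)\ \ge\ K_R(r)-M,
\end{equation}
where the sums run over the items of positive rate.
\end{lemma}
\begin{proof}
Since $P$ is a prefix of cost at most $r$, we have $P\cap R\subseteq R_1$. Let
$Q=P\setminus R$ and $q=c(Q)$. Regard $y$ as divisible material, and pad it with worthless
material to total cost $r$. Call its part outside $P$ the \emph{tail}. The tail has cost
$\gamma+q$, and its density is at most $\lambda$ everywhere.

The number $L(s)$ is the least value of a part of $y$ of cost $s$. In particular, $L$ is
non-negative and convex with $L(0)=0$, so it is superadditive. The plan material at
positions beyond $s$ costs at most $r-s$, and all other material of $y$ has density at
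most $\nu(s)$. Therefore
\begin{equation}\label{eq:L}
L(s)\le s\,\nu(s).
\end{equation}

\emph{Splitting the tail.}
Let $Y=\{e\in R_1\setminus P:x_e=1\}$. Let $W$ consist of the following \emph{pieces}: the
items of $R_1\setminus P$ with $x_e<1$, and the part of the fractional item that lies in
$y$. Writing $v(W)$ for their total value, we have
\begin{equation}\label{eq:split}
K_R(r)=v(P\cap R)+v(Y)+v(W).
\end{equation}
Let $w$ be the total cost of $W$. Let $\bar c$ and $\rho$ be the largest cost and the
largest density of a piece, both $0$ if $W$ is empty. Let $J=(\max\{\gamma,\bar c\},w]$,
which may be empty. A piece is worth at most $M$. By \eqref{eq:gap}, so is any part of the
tail of cost at most $\gamma$. Hence
\begin{equation}\label{eq:W}
v(W)\le M+\rho\,|J|.
\end{equation}

Suppose that $\xi\in J$. Then $W$ has at least two pieces, so the density $\rho$ is
attained by a whole item of $W$. This item costs at most $\bar c<\xi$, and its rate stays
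below $1$. So $e(\xi)$ exists and is at least as dense. Also $c_{e(\xi)}\le\xi\le w$, so
$W$ has a part of cost $c_{e(\xi)}$. Thus
\begin{equation}\label{eq:J}
\rho\le\rho_{e(\xi)}<\tau\nu(\xi)\quad\text{and}\quad
L(c_{e(\xi)})\le\rho\,c_{e(\xi)}\qquad(\xi\in J).
\end{equation}

\emph{Plan items.}
By superadditivity of $L$, the plan contributes at least $h\,v(P)-h\tau L(q)$ to the left
side of \eqref{eq:round}. Since $\nu$ is non-decreasing,
$v(Q)\ge\int_\gamma^{\gamma+q}\nu$. So this contribution is at least
\begin{equation}\label{eq:plan}
v(P\cap R)+(h-1)\int_\gamma^r\nu+\int_\gamma^{\gamma+q}\nu-h\tau L(q).
\end{equation}

\emph{Outside items.}
The items of $Y$ contribute exactly $v(Y)$. Every other outside item contributes at least
$x_e(v_e-\tau L(c_e))$. For a free item, this is non-negative by \eqref{eq:L}. For the
remaining items, these amounts add up to
\[
\int_\gamma^r\one[e(\xi)\notin Y]\;m(\xi)
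\Big(\rho_{e(\xi)}-\tau\frac{L(c_{e(\xi)})}{c_{e(\xi)}}\Big)d\xi,
\]
where the integrand is $0$ if $e(\xi)$ does not exist. By \eqref{eq:L} and the definition
of $m$, the integrand is always at least $-(h-1)\nu(\xi)$. On $J$ it is at least
$\one[e(\xi)\notin Y]\,(1-\tau)\rho\,m(\xi)$, by \eqref{eq:J}.

Let $Y'=Y\cap\{e(\xi):\xi\in J\}$. The rate of an outside item never exceeds $1$, so
$\int_J\one[e(\xi)\in Y]\,m\le c(Y')$. The outside items therefore contribute at least
\begin{equation}\label{eq:out}
v(Y)-(h-1)\int_{(\gamma,r]\setminus J}\nu+(1-\tau)\rho\int_Jm-(1-\tau)\rho\,c(Y').
\end{equation}

\emph{Adding up.}
Lay out the tail on $(0,\gamma+q]$, with $W$ first, then $Y'$, then the rest. Let
$\omega(\xi)$ be its density at position $\xi$. Then
$L(q)\le\int_\gamma^{\gamma+q}\omega$. Let $J'=(w,w+c(Y')]$. If $J$ is empty, so is $J'$.
Hence $J$ and $J'$ are disjoint subsets of $(\gamma,\gamma+q]$. By \eqref{eq:split},
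\eqref{eq:W}, \eqref{eq:plan} and \eqref{eq:out}, the left side of \eqref{eq:round} minus
the right side is at least
\[
\int_\gamma^{\gamma+q}\Big(\nu-h\tau\omega
+\one_J\cdot\big((h-1)\nu+(1-\tau)\rho\,m-\rho\big)-\one_{J'}\cdot(1-\tau)\rho\Big)d\xi.
\]
We check that the integrand is non-negative.
\begin{itemize}
\item On $J$ we have $\omega\le\rho$. By \eqref{eq:J}, also
$m\ge(h-1)\nu/(\tau\nu-\rho)$. Now apply \eqref{eq:h} with $s=\rho/\nu(\xi)$.
\item On $J'$, \eqref{eq:J} shows that $\omega$ and $\rho$ are at most
$\tau\nu(w)\le\tau\nu(\xi)$. Since $h\tau\le1$, the integrand is at least
$\nu\cdot(1-\tau-(1-\tau)\tau)=\nu\cdot(1-\tau)^2$.
\item Elsewhere the integrand is $\nu-h\tau\omega$, and $\omega\le\lambda\le\nu$.\qedhere
\end{itemize}
\end{proof}

The third lemma sums this bound over the rounds.

\begin{lemma}\label{lem:pi2}
$f_{avg}(\pi^2)\ge0.3265\,\OPT-0.45\,M$.
\end{lemma}
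\begin{proof}
Let $\psi_t$ and $r_t$ be the observation and the remaining budget after round $t$. Put
$F_t=\E F(\psi_t)$ and $G_t=\E G(\psi_t)$. The marginal value of $S^*$ that no longer fits
in the budget is
\[
D_t=\min\Big\{\sum_{e\in S^*\setminus\dom(\psi_t)}(1-y_e)\,\Delta(e\mid\psi_t)^+:\
0\le y_e\le1,\ \sum_ey_ec_e\le r_t\Big\}.
\]
We have $D_0=0$ because $c(S^*)\le b$.

Fix $\Phi$ and the first $t-1$ rounds, and let $R$ be the set of candidate items in $S^*$.
Then $D_{t-1}=v(R)-K_R(r_{t-1})$. No marginal value increases in round $t$, whichever
state is observed. If nothing is selected, then $D_t=D_{t-1}$. If some $e\in R_1$ is
selected, then $y$ with the coordinate $e$ deleted stays feasible, so $D_t\le D_{t-1}$. If
some $e\notin R_1$ is selected, then an optimal solution for $K_R(r_{t-1}-c_e)$, with the
coordinate $e$ deleted if present, shows that $D_t\le D_{t-1}+L(c_e)$. Taking expectations
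and using Lemma~\ref{lem:round},
\[
a_t(F_t-F_{t-1})-(1-a_t)\,\E[D_t-D_{t-1}]
\ge\delta\,\E\Big[\sum_ex_ev_e-\tau_t\sum_{e\notin R_1}x_eL(c_e)\Big]
\ge\delta\,\E[K_R(r_{t-1})-M].
\]
Define the potential $\Lambda_t=a_tF_t-(1-a_t)\,\E D_t$. The last display and
Lemma~\ref{lem:basic}(a) give
\[
\Lambda_t-\Lambda_{t-1}\ge\delta\big(F_{t-1}+\E[D_{t-1}+K_R(r_{t-1})]-M\big)
=\delta\big(F_{t-1}+\E\,v(R)-M\big)\ge\delta(G_{t-1}-M).
\]
Since $\Lambda_0\ge0$ and $\Lambda_n=f_{avg}(\pi^2)$, it follows that
\begin{equation}\label{eq:sum}
f_{avg}(\pi^2)\ge\delta\sum_{t=0}^{n-1}G_t-0.45\,M.
\end{equation}

In round $t$, each item is selected with probability at most $h(\tau_t)\delta/a_t$. By
Lemma~\ref{lem:basic}(b),
\[
G_t\ge\Big(1-\frac{h(\tau_t)\delta}{a_t}\Big)G_{t-1}
=\frac{a_{t-1}}{a_t}\Big(1-\frac{\varepsilon(a_t)\delta}{a_{t-1}}\Big)G_{t-1}.
\]
Lemma~\ref{lem:h} gives $\delta\sum_{t=1}^n\varepsilon(a_t)\le0.0038$. Therefore
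\[
G_t\ge\frac{a_0}{a_t}\Big(1-\frac{0.0038}{a_0}\Big)\OPT=\frac{0.5462}{a_t}\,\OPT.
\]
Finally, $\sum_{t=0}^{n-1}\delta/a_t\ge\ln(1/0.55)>0.5978$ and
$0.5462\cdot0.5978>0.3265$. Substituting into \eqref{eq:sum} proves the lemma.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
If $f:2^E\times O^E\to\mathbb{R}_{\ge0}$ is adaptive submodular, then $\pi^{rs}$ is
feasible, makes $O(n^2)$ oracle queries, and satisfies
$f_{avg}(\pi^{rs})\ge0.225\,f_{avg}(\pi^{opt})$.
\end{theorem}
\begin{proof}
Each of the $n$ rounds makes at most $n$ queries. By Lemma~\ref{lem:pi2},
\[
f_{avg}(\pi^{rs})\ge\frac9{29}M+\frac{20}{29}\big(0.3265\,\OPT-0.45\,M\big)
=\frac{6.53}{29}\,\OPT\ge0.225\,\OPT.\qedhere
\]
\end{proof}

\section{Items of Small Value}

\subsection{Algorithm Design}
When $M$ is small compared with $\OPT$, the spent budget can serve as the clock. This gives
an adaptive analogue of measured continuous greedy \cite{FNS}. Scale the costs so that
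$b=1$, and fix $\theta\in(0,1/3)$.

\medskip\noindent\textbf{Design of $\pi^\theta$.}
Start with $u=0$, and repeat the following while $u<1-\theta$.
\begin{enumerate}
\item Among the unselected items of cost at most $\theta$ and positive marginal value,
compute an optimal fractional knapsack solution $x$ for the \emph{full} budget $1$.
\item Add a reusable dummy item of cost $\theta$ that has no effect on $f$. Choose its
weight, which may exceed $1$, so that $\sum_ex_ec_e=1$.
\item Select one item $e$ with probability proportional to $x_e$, and add $c_e$ to $u$.
\end{enumerate}
The policy stops after at most $n+1/\theta$ rounds with $u<1$, so it is feasible.

\subsection{Performance Analysis}

\begin{theorem}\label{thm:small}
If $f$ is non-negative and adaptive submodular, then
$f_{avg}(\pi^\theta)\ge\frac{1-3\theta}{\eu}\OPT-\frac M\theta$. In particular, if
$M\le\theta^2\,\OPT$, then $f_{avg}(\pi^\theta)\ge(1/\eu-3\theta)\OPT$.
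\end{theorem}
\begin{proof}
Let $T=1-\theta$, $A(u)=\eu^{u-T}$ and $B(u)=\eu^{-2\theta}(T-u)^+A(u)$. The function $B$
is non-increasing for $u\ge0$. We show that the potential
\[
A(u)\big(F(\psi)+M/\theta\big)+B(u)\,G(\psi)
\]
does not decrease in expectation. For $u<T$ and $0\le s\le\theta$, differentiation gives
\[
A(u+s)-A(u)\ge sA(u),\qquad B(u+s)-B(u)\ge-s\,\eu^{-\theta}(1-T+u+\theta)A(u).
\]
Fix a round, and multiply all expected changes by $\sum_ex_e$. The first term of the
potential changes by at least
\[
A(u)\Big(F(\psi)+M/\theta+\sum_ex_e\Delta(e\mid\psi)\Big)\ge A(u)G(\psi).
\]
This follows from Lemma~\ref{lem:basic}(a), because $S^*$ has at most $1/\theta$ items of
cost above $\theta$. Next apply Lemma~\ref{lem:basic}(b) to the real items, with
$z_e=x_eB(u+c_e)\le B(u)$. It shows that the second term changes by at least
\[
-\big(\eu^{-\theta}(1-T+u+\theta)+\eu^{-2\theta}(T-u)\big)A(u)G(\psi)
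\ge-\eu^{-\theta}(1+\theta)A(u)G(\psi)\ge-A(u)G(\psi).
\]
So the expected change is non-negative. At the end, $B(u)=0$ and $A(u)\le\eu^\theta$. Hence
\[
f_{avg}(\pi^\theta)+M/\theta\ge\eu^{-\theta}B(0)\,\OPT
=\eu^{-1-2\theta}(1-\theta)\,\OPT\ge\frac{1-3\theta}{\eu}\,\OPT.\qedhere
\]
\end{proof}

\section{Hardness of Approximation}

In this section a policy knows $E$, $O$, the costs and the budget, and it has unlimited
computing power. A \emph{query} is a set $S$ with $c(S)\le2b$. The answer is the whole joint
distribution of the states of $S$, together with $F(\psi)$ for every $\psi$ whose domain is
contained in $S$. One query determines $\Delta(e\mid\psi)$ for a given item $e$ and a given
$\psi$ with feasible domain. Queries also let the policy simulate feasible policies on
samples from the prior. The model covers the policies above and those of \cite{AFLLR,T2}.

\subsection{Instance Design}
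A policy will have to choose between one expensive item and a group of cheap items that is
valuable only in a rare scenario. The optimal policy learns the scenario from a hidden set
of probes. In the rare scenario, the probes also help it avoid harmful items, which gains a
factor of $\eu$.

\medskip\noindent\textbf{Items.}
Let $N\ge4$ be an integer and let $b=1$. The ground set consists of
\begin{itemize}
\item one \emph{large} item $z$ of cost $1-1/(4N^3)$;
\item a set $E_1$ of $N^3$ \emph{main} items, each of cost $1/(2N^3)$;
\item a set $E_2$ of $16N^4$ \emph{probes}, each of cost $1/(4N^4)$.
\end{itemize}
An instance is indexed by a set $Z\subseteq E_2$ of size $N$. The large item fits together
with $Z$, but not together with any main item.

Define $w(0)=1$ and, as long as $w(d)>0$,
\begin{equation}\label{eq:w}
w(d)-w(d+1)=\frac{1+w(d)/(N-1)}{N^2-d}.
\end{equation}
Let $d^*$ be the first index with $w(d^*)\le0$, and put $w(d)=w(d^*)$ for $d>d^*$. Summing
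\eqref{eq:w} gives
\begin{equation}\label{eq:wbound}
w(d)\le1+\ln\Big(1-\frac d{N^2+1}\Big)\qquad(d\le d^*).
\end{equation}
Hence $d^*\le3N^2/4$, and \eqref{eq:w} then gives $w(d^*)\ge-8/N^2$.

\medskip\noindent\textbf{Hidden data.}
The prior first draws data $X$, which consist of
\begin{itemize}
\item a bit $\beta$ with $\Pr[\beta=1]=1/N$, independent of the rest;
\item a uniformly random set $C\subseteq E_1$ of $N^2$ \emph{counters};
\item a uniformly random ordering $\ell_1,\dots,\ell_k$ of $E_1\setminus C$, in which each
item is independently labelled \emph{bad} with probability $1/N$ and \emph{good} otherwise.
\end{itemize}

\noindent\textbf{States.}
Take a finite field $\mathbb F$ large enough that $X$, $\beta$, and each pair consisting of
an item and a label can be encoded as field elements. Assign distinct non-zero points of
$\mathbb F$ to the main items.

The state of a main item $e$ contains $\beta$, the bit $\one[e\in C]$, and an independent
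uniform \emph{pad} $\kappa_e\in\mathbb F^k$. The state of a counter also contains a share of
$X$ in Shamir's scheme \cite{Sh}. This share is the value, at the point of $e$, of a common
uniformly random polynomial of degree less than $d^*$ with constant term $X$. Any $d^*$
shares determine $X$, and fewer shares are uniform and independent of $X$.

The states of the probes are independent uniform vectors in $\mathbb F^{k+1}$, except that
those of $Z$ are conditioned to sum to $(\beta,s_1,\dots,s_k)$, where
\[
s_i=(\ell_i,\text{label of }\ell_i)+\sum_{j<i,\ \ell_j\text{ good}}\kappa_{\ell_j}(i).
\]

\noindent\textbf{Utility.}
For $S\subseteq E$, let $d=|S\cap C|$. Let $n_g$ and $n_b$ be the numbers of good and bad
items \emph{outside} $S$. If $\beta=0$, put $g(S)=\one[S\cap E_1\ne\emptyset]$. If
$\beta=1$, put
\[
g(S)=11+(N-1)\,n_b-w(d)\,n_g+\sum_{j=0}^{d-1}w(j)+\one[Z\subseteq S]\,(w(d)-1).
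\]
The utility function is
\[
f(S,\phi)=\frac{N^2}{\eu}\,\one[z\in S]+\E\big[g(S)\mid\Phi\text{ agrees with }\phi
\text{ on }S\big],
\]
with $f=0$ when the condition has probability zero. By the tower property,
$\Delta(e\mid\psi)$ for $e\ne z$ is the expected increment of $g$ given $\psi$.

\subsection{Performance Analysis}

\begin{lemma}\label{lem:info}
Let $S=\dom(\psi)$ and $d=|S\cap C|$. If $d\ge d^*$, then $\psi$ determines $X$. Otherwise,
the law of $X$ given $\psi$ is its prior conditioned on the following information:
\begin{itemize}
\item the set $S\cap C$;
\item the bit $\beta$, if $S\cap E_1\ne\emptyset$ or $Z\subseteq S$;
\item if $Z\subseteq S$, the labelled initial segment of the ordering that ends with the
first good item outside $S$, or the whole labelled ordering if there is no such item.
\end{itemize}
\end{lemma}
\begin{proof}
The shares determine $X$ if $d\ge d^*$, and carry no information otherwise. If
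$Z\not\subseteq S$, the observed probe states are uniform and independent of $X$ and of the
main items' states. If $Z\subseteq S$, they reveal exactly $(\beta,s_1,\dots,s_k)$. The
entries $s_1,s_2,\dots$ can then be decoded in turn, up to and including the first good item
outside $S$. Each later entry is masked by its own coordinate of that item's unobserved pad.
So the later entries are uniform and independent of $X$ and of the other information.
\end{proof}

\begin{lemma}\label{lem:valid}
The function $f$ is non-negative and adaptive submodular.
\end{lemma}
\begin{proof}
First condition on $\psi$ and on $\beta=1$. If $d<d^*$, call a main item \emph{unknown} if it
is neither in $S$ nor in the revealed segment. Exactly $V=N^2-d$ unknown items are counters.
Let $U$ be the number of other unknown items. By Lemma~\ref{lem:info}, the counters form a
uniformly random subset of the unknown items, and each other unknown item is bad with
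probability $1/N$.

\emph{Non-negativity.}
Suppose that $d<d^*$. An unknown item that is not a counter contributes
$(1-1/N)(1-w(d))\ge0$ in expectation to $(N-1)n_b-w(d)n_g$. At most one revealed good item
lies outside $S$, and it contributes at least $-1$. If instead $d\ge d^*$, then
$(N-1)n_b-w(d)n_g\ge0$. In both cases the last two terms of $g$ are at least $-8$ and $-2$.
Since $g\ge0$ when $\beta=0$, we get $f\ge0$.

\emph{Main items.}
Still given $\beta=1$, we claim that the marginal value of a main item $e\notin S$ is
\begin{equation}\label{eq:marg}
\begin{cases}
-(N-1)&\text{if $e$ is known to be bad},\\
w(d+1)&\text{if not, but $S$ contains $Z$ and all good items},\\
w(d)&\text{otherwise.}
\end{cases}
\end{equation}
Adding a bad item changes $g$ by $-(N-1)$, and adding a good item changes it by $w(d)$.
Adding a counter changes it by
\[
w(d)+\big(w(d)-w(d+1)\big)\big(n_g-\one[Z\subseteq S]\big).
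\]
This proves \eqref{eq:marg} when $d\ge d^*$, when $e$ lies in the revealed segment, and when
$S$ contains $Z$ and all good items. In the remaining case, $e$ is unknown, and the number of
revealed good items outside $S$ is exactly $\one[Z\subseteq S]$. The marginal value is then
\[
\frac{U}{U+V}\Big(1-\frac1N\Big)\big(w(d)-1\big)
+\frac{V}{U+V}\Big(w(d)+\big(w(d)-w(d+1)\big)\Big(1-\frac1N\Big)U\Big),
\]
which equals $w(d)$ by \eqref{eq:w}. This proves the claim.

The conditions in the first two cases of \eqref{eq:marg} persist when $\psi$ is extended.
Also $w$ is non-increasing and at least $-1$. So \eqref{eq:marg} never increases when $\psi$
is extended, and it is at most $1$. Given $\beta=0$, the marginal value is $1$ before the
first main item is selected and $0$ afterwards. If $\psi$ does not determine $\beta$, then
both conditional values equal $1$. So the marginal values of main items never increase.

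\emph{Other items.}
The marginal value of $z$ is constant. That of a probe is $w(d)-1\le0$ if the probe completes
$Z$ and $\beta=1$ is known, and it is $0$ otherwise. Here we use that $d=0$ while $\beta$ is
undetermined. This value never increases either.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $\eta>0$. No policy that makes at most $2^{n^{1/4}/5}$ queries achieves the ratio
$1/(1+\eu)+\eta$ for all non-negative adaptive submodular functions under a knapsack
constraint. No such policy achieves the ratio $1/\eu+\eta$ on all instances with
$M\le\eta\,\OPT$.
\end{theorem}
\begin{proof}
A policy that knows $Z$ can select $Z$, at marginal value $0$, and learn $\beta$. If
$\beta=0$, it selects $z$. If $\beta=1$, it selects the good items in order. Each is revealed
before it is needed and has marginal value $w(0)=1$. This policy is feasible, so
\[
\OPT\ge\Big(1-\frac1N\Big)\frac{N^2}{\eu}+\frac1N\Big(1-\frac1N\Big)(N^3-N^2)
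=\Big(1+\frac1{\eu}\Big)N^2-O(N).
\]

Define the \emph{blind} instance by making all probe states independent and uniform and
deleting the term with $\one[Z\subseteq S]$. On a set $S$ that does not contain $Z$, the blind
instance and instance $Z$ have the same state distribution and the same utility.

Consider a feasible policy on the blind instance. Until it selects an item that is not a
probe, it has no information on $\beta$. If that item is $z$, then no main item can follow,
and the total gain is $N^2/\eu$. If it is a main item, then $z$ cannot follow, and the total
gain given $\beta=0$ is $1$. Given $\beta=1$, each main item has marginal value $w(d)$ while
$d<d^*$, and at most $0$ afterwards. While $d<d^*$, the unselected main items are
exchangeable, so the counters appear as in a uniformly random arrangement. For each $d<d^*$,
the expected number of selections made at count $d$ is thus at most $(N^3+1)/(N^2+1)$. By
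\eqref{eq:wbound}, the expected gain given $\beta=1$ is at most
\[
\frac{N^3+1}{N^2+1}\Big(1+(N^2+1)\int_0^{1-1/\eu}\big(1+\ln(1-s)\big)\,ds\Big)
=\frac{N^3}{\eu}+O(N).
\]
Since $\Pr[\beta=1]=1/N$, every feasible policy has value at most $N^2/\eu+O(1)$ on the blind
instance.

Now fix a policy as in the theorem. As $n\le17N^4$, it makes at most $2^{N/2}$ queries. We may
assume that it respects this bound and the budget on the blind instance too, by stopping it
otherwise. Run it on the blind instance, and draw $Z$ uniformly and independently. A set of
cost at most $2$ contains at most half of the probes, so it contains $Z$ with probability at
most $2^{-N}$. Hence, except with probability $(2^{N/2}+1)2^{-N}$, neither a query nor the
selected set contains $Z$. Every such run has the same probability and the same utility on
instance $Z$. Since $f=O(N^4)$, there is a set $Z$ for which the policy has value at most
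$N^2/\eu+O(1)$. Letting $N\to\infty$ proves the first claim.

For the second claim, delete $z$. Then $M=1$ and $\OPT\ge N^2-O(N)$, while the upper bound on
the policy's value is unchanged.
\end{proof}

\emph{Remark.}
If the instance is accessible only through $\Delta(e\mid\psi)$, the cost limit on queries can
be dropped. Append to the state of each item a uniformly random $N$-bit tag that is fixed with
the instance. Except with probability $2^{-N/2}$, every queried $\psi$ whose domain contains an
unselected item has a wrong tag, so it has probability zero and its marginal values are
undefined. Every other call to the oracle is answered by a query of cost at most $2b$.

\end{document}
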